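# Learning Low Rank Rewards for Every User Takes Four Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagaraj et al. (2023) recover the rank $r$ reward matrix of $N$ users of a $d$-dimensional linear MDP from $\tilde O(r(N+d))$ row-wise measurements, without incoherence and without a generative model. Their estimator uses $\log N$ adaptive rounds. We determine how far the number of rounds can be reduced. For fixed rank $r\ge4$ and fixed small accuracy, the optimal sample sizes for one, two, three and four rounds are, up to logarithmic factors,

$$Nd,\qquad N+d+(Nd)^{2/3},\qquad N+d+N^{1/2}d^{5/8},\qquad N+d .$$

The two middle upper bounds assume bounded fourth moments. The lower bounds persist when the transitions are known and only near-optimal policies are required. Exact recovery is harder. With $k\le r$ rounds it costs $N+dN^{1/k}$, up to factors polynomial in the rank and in logarithms. Hence the original $\log N$ rounds are nearly optimal for exact recovery, while a constant number suffices for any inverse-polynomial accuracy.

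## 1 Introduction

In the model of Nagaraj et al. (2023), $N$ users share the dynamics of a linear MDP, and their reward parameters form an $N\times d$ matrix of rank $r$. Once an exploration policy is fixed, a trajectory of user $u$ reveals one random linear measurement of row $u$. Their Theorem 7.1 recovers every row from $\tilde O(r(N+d))$ such measurements. This is close to the number of parameters, so the sample size leaves little room for improvement. The estimator also spends a second resource: it stops $\log N$ times to decide which users to sample next.

**Motivation.** Users can be served in parallel, but each reallocation must wait for the previous batch of feedback. Some adaptivity is unavoidable, because a single unusual user needs about $d$ samples and must first be located.

If the same state could be presented to every user, two rounds would suffice. One measures all rows along $O(r)$ common random directions, which reveals the linear relations among the rows, and then learns at most $r$ rows that form a basis. Any need for more rounds is therefore a cost of working without a generative model, which is the central restriction in Nagaraj et al. (2023).

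**Our Contributions.**

a) **Three Rounds Are Not Enough:** Two rounds require $\Omega((Nd)^{2/3})$ samples and three rounds require $\Omega(N^{1/2}d^{5/8})$. This holds at rank four, with noiseless rewards, for every isotropic measurement law on the sphere. It also holds for learning policies in a linear MDP with two actions.

b) **Matching Algorithms:** A polynomial time recursion attains both rates, and attains $N+d$ in four rounds. For $N=d$, the optimal exponents are therefore $2,\ 4/3,\ 9/8$ and $1$.

c) **Exact Recovery:** With $k\le r$ rounds, exact recovery requires $\Omega(dN^{1/k}/k)$ samples. For $N=d$ and logarithmic rank, the number of rounds in Nagaraj et al. (2023) is thus within a factor $O(\log\log N)$ of optimal.

d) **Dependence on the Accuracy:** In the same regime, accuracy $\epsilon$ from a near-linear sample takes $\Theta(\min\{1+\log_d(1/\epsilon),\ \log d/\log\log d\})$ rounds.

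### 1.1 Related Works

**Low Rank Matrix Estimation:** One round of row-wise measurements is enough under incoherence or task diversity (Tripuraneni et al., 2021; Nayer & Vaswani, 2023). Guo & Moothedath (2026) analyze a one-round spectral estimator in the present RL model. Without incoherence, Krishnamurthy & Singh (2014) and Balcan et al. (2015) test each new row against the subspace found so far. The former also prove that passive matrix completion fails for coherent rows, and our one-round bound uses their observation. We know of no earlier bound of superlinear order for two or more rounds of row-wise measurements.

**Limited Adaptivity:** Kacham & Woodruff (2023) prove round lower bounds for Frobenius norm recovery from chosen linear measurements. Their hardness comes from noise, and our measurements are exact. Haghtalab et al. (2025) show that realizable learning on $N$ distributions in $k$ rounds has overhead $N^{\Theta(1/k)}$. This resembles our exact recovery bound in form, although their users share a labeling function and differ in their covariates. The closest analogue of our fixed accuracy result is in parallel comparison algorithms (Valiant, 1975; Reischuk, 1985), where selection with linearly many comparisons takes four rounds (Bollobás & Brightwell, 1990).

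**Borrowed Techniques:** Inner products of regression vectors can be estimated from about $\sqrt d$ samples, and not from fewer (Kong & Valiant, 2018; Kong, Valiant & Brunskill, 2020). Kong, Somani et al. (2020) use this to cluster tasks, combining heavily and lightly sampled tasks. Lemmas 6.1 and A.2 are versions of this threshold for unequal sample sizes. We also use the sampling argument of Clarkson (1995), the small-ball method (Koltchinskii & Mendelson, 2015), and the determinant potential familiar from linear bandits.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathsf{TV}$ for total variation distance. Constants $c,C$ are absolute in lower bounds. In upper bounds they may depend on the parameter $\kappa$ below. The symbol $\tilde O$ hides powers of $\log(Nd/\epsilon\delta)$, where $\delta$ is the failure probability and $\epsilon$ is omitted for exact recovery. Running time counts arithmetic operations.

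## 2 Problem Setting

**Row-Wise Measurements.** An unknown matrix $\Theta\in\mathbb R^{N\times d}$ has rank at most $r\le d$ and rows $\theta_u$ with $\|\theta_u\|\le1$. A query to user $u$ returns $(x,y)$, where $x\sim\mathcal D$ is fresh and $y=\langle x,\theta_u\rangle$. In the notation of Nagaraj et al. (2023), $x=\sqrt d\,\psi(S_h,A_h)$, and their reward parameter is $\sqrt d\,\theta_u$. Fix a constant $\kappa\ge2$.

**Assumption 2.1.** Almost surely $\|x\|\le\sqrt d$. For every unit vector $w$, $\ \mathbb E|\langle x,w\rangle|\ge1/\kappa$ and $\mathbb E\langle x,w\rangle^2\le\kappa^2$.

This is the hypothesis of their Theorem 7.1 with $\zeta=\xi=1/\kappa$. Let $\Sigma=\mathbb Exx^\top$. By the Jensen and Paley–Zygmund inequalities,

$$\kappa^{-2}I\preceq\Sigma\preceq\kappa^2I,\qquad \mathbb P\big(|\langle x,w\rangle|\ge\tfrac1{2\kappa}\big)\ge p_0:=\tfrac1{4\kappa^4}.\tag{1}$$

Some of our upper bounds use one more condition.

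**Assumption 2.2.** For every unit vector $w$, $\ \mathbb E\langle x,w\rangle^4\le\kappa^4$.

A vector of four-wise independent uniform signs satisfies both assumptions. Indeed $Z=\langle x,w\rangle$ has $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, so Hölder's inequality gives $\mathbb E|Z|\ge1/\sqrt3$.

**Rounds.** In each round, an algorithm submits a list of users, with repetitions allowed, and then receives all the answers. The list may depend on earlier rounds and on a random seed. The algorithm has *budget* $T$ if it never makes more than $T$ queries in total. It has *accuracy* $\epsilon$ if, for every $\Theta$, its output satisfies $\max_u\|\hat\theta_u-\theta_u\|\le\epsilon$ with probability at least $1-\delta$. In lower bounds, $\delta=1/3$.

**Linear MDP Setting.** User $u$ has reward $\langle\sqrt d\,\theta_u,\psi(s,a)\rangle\in[0,1]$, where $\|\psi\|\le1$. A round is a list of pairs of a user and a policy, and one trajectory is returned for each pair. The goal is an $\epsilon$-optimal policy for every user.

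## 3 Connection to Parallel Comparison Algorithms

This section is informal. Given $p$ samples of one reward vector and $q$ samples of another, one can tell whether the vectors agree when $pq\gg d$, and not when $pq\ll d$. A round of $T$ samples therefore buys about $T^2/d$ pairwise comparisons. The last round can fully learn about $T/d$ users. So the earlier rounds must use comparisons to find $T/d$ users whose rows approximately span all the others.

To obstruct this, we hide one user in a larger group. It is not enough to protect that user alone. An algorithm can sample a few users heavily, identify some members of the group, and use them as a reference in the next round. The group must therefore be hidden as well. For $N=d$ and $T\approx d^{9/8}$, the construction is as follows.

| Group | Size | Samples after round 1 | After round 2 | After round 3 |
|---|---|---|---|---|
| 1 | $1$ | $d^{1/8}$ | $d^{3/8}$ | $d$ |
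| 2 | $d^{1/8}$ | $d^{2/8}$ | $d^{5/8}$ | |
| 3 | $d^{6/8}$ | $d^{7/8}$ | | |
| 4 | $d^{5/8}$ | $d^{6/8}$ | | |

After round 1, group 1 cannot be separated from group 3, nor group 2 from group 4. Groups 1 and 2 therefore receive only proportional shares of round 2. These shares are too small to separate group 1 from group 2, which limits the share of group 1 in round 3.

## 4 The Algorithms

Define

$$F_1=Nd,\qquad F_k=N^{\frac2{k+1}}d^{\frac{k+2}{2k+2}}\quad(k=2,3,4).$$

Thus $F_2=(Nd)^{2/3}$, $F_3=N^{1/2}d^{5/8}$ and $F_4=N^{2/5}d^{3/5}\le N+d$. We use three subroutines, analyzed in Appendix A.

**Learn** recovers one row exactly from $\tilde O(d)$ samples.

**Fit** takes $\tilde O(r)$ samples of user $u$ and a subspace $V$ of the row space of $\Theta$. It returns $\hat\theta_u\in V$ and a number $\hat\Delta_u$. With $\Delta_u=\operatorname{dist}(\theta_u,V)$ and a constant $C_0$, these satisfy

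$$\|\hat\theta_u-\theta_u\|\le C_0\Delta_u,\qquad \Delta_u/C_0\le\hat\Delta_u\le C_0\Delta_u.\tag2$$

The queries do not depend on $V$, so they can be made in the round in which $V$ is learned.

**Greedy** works with a symmetric estimate $\hat G$ of the Gram matrix of vectors $b_u$, which will be linear images of the rows. Given a scale $\gamma\le1/2$, put $s=\lceil Cr\log(1/\gamma)\rceil$ and $\eta=\gamma^2/(4s+4)$. For $u\notin A$ define

$$\hat q(u\mid A)=\min\big\{z^\top(I+\gamma^{-2}\hat G)z:\ z\in\mathbb R^{A\cup\{u\}},\ z_u=1\big\}.$$

Starting from $A=\emptyset$, Greedy scans a set of users and adds $u$ to $A$ whenever $\hat q(u\mid A)>3$.

### 4.1 Shortlisting

Let $k\in\{2,3,4\}$, $T_0=N+d+F_k$ and $Q=T_0^2/d$. Note that $Q\ge N$. Take $b_u=\Sigma^{1/2}\theta_u$ and $\gamma=c\epsilon^2/r^4$. For $j\ge1$ set

$$g_0(n)=n,\quad g_j(n)=\max\{1,\ n^2/Q^{(j+1)/2}\},\qquad L_0=1,\quad L_j=4\sqrt{s+1}\,L_{j-1}^2.$$

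Order the users uniformly at random, and let $U_n$ be the first $n$ of them. Let $\mathsf{Short}(0,n)=U_n$. For $j\ge1$, the procedure $\mathsf{Short}(j,n)$ takes $j$ rounds.

1. Set $n'=\min\{n,\lfloor Q^{(j+1)/2}/n\rfloor\}\ge1$. Compute $S=\mathsf{Short}(j-1,n)$ and $S'=\mathsf{Short}(j-1,n')$ in parallel.
2. In round $j$, take $\tilde O(\eta^{-2}T_0/g_{j-1}(n))$ samples of each user in $S$, and $\tilde O(\eta^{-2}T_0/g_{j-1}(n'))$ samples of each user in $S'$.
3. Estimate the Gram entries on $S\times S'$, on $S'\times S'$, and on the diagonal of $S\times S$. Let $A=\mathsf{Greedy}(S')$.
4. Return $A\cup\{u\in S\setminus A:\ \hat q(u\mid A)>7L_{j-1}^2\}$.

In round $k$, Learn the users in $\mathsf{Short}(k-1,N)$ and Fit every user to the span of their rows.

### 4.2 Peeling

This algorithm has a sample size $n$ and a tolerance $\alpha\ge0$. It keeps a set $U$ of unresolved users, initially $[N]$, and repeats the following block.

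1. Draw a uniform $n$-subset $R\subseteq U$. If $|U|\le n$, take $R=U$.
2. Select $A\subseteq R$ such that every row in $R$ is within $\alpha$ of $V=\operatorname{span}\{\theta_a:a\in A\}$.
3. In one round, Learn $A$ and Fit all of $U$ to $V$. Remove from $U$ the users with $\hat\Delta_u\le C_0\alpha$, and record their estimates.

Step 2 is free if we take $A=R$. Otherwise it takes one round. Appendix C gives the selection rules.

## 5 Main Results

In the lower bounds, $N$ and $d$ exceed a sufficiently large absolute constant. All our algorithms have polynomial running time, and none needs to know $\mathcal D$.

### 5.1 Fixed Accuracy

**Theorem 5.1.** *Let $k\in\{1,2,3\}$. In each of the following problems, a $k$-round algorithm needs budget at least $c(N+d+F_k)$. With any number of rounds, it needs at least $c(N+d)$.*

*(a) Estimation with $r\ge4$ and accuracy $\epsilon\le1/8$, for any known law $\mathcal D$ with $\mathbb Exx^\top=I$ and $\|x\|=\sqrt d$ almost surely.*

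*(b) Finding $\epsilon$-optimal policies for all users, with $r\ge5$ and $\epsilon\le1/(64\sqrt{\log d})$, in a certain linear MDP with $H=1$, two actions and $O(d^2)$ states. Only the rewards are unknown, and the uniform policy satisfies Assumptions 2.1 and 2.2.*

**Theorem 5.2.** *Let $\epsilon\in(0,1/2)$.*

*(a) Under Assumptions 2.1 and 2.2, for $k\in\{2,3,4\}$, Shortlisting has accuracy $\epsilon$ with $k$ rounds and budget $\operatorname{poly}(r/\epsilon)\cdot\tilde O(N+d+F_k)$.*

*(b) Under Assumption 2.1 alone, Peeling has accuracy $\epsilon$ with four rounds and budget $(C/\epsilon)^{r+4}\cdot\tilde O(N+d)$.*

**Remark 5.3.** The term $F_3$ dominates $N+d$ when $d^{3/4}\ll N\ll d^{5/4}$. So at fixed rank and accuracy, under exactly the measurement hypothesis of Nagaraj et al. (2023), four is the least number of rounds that gives $\tilde O(N+d)$ samples for all $N$ and $d$.

### 5.2 High Accuracy and Exact Recovery

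**Theorem 5.4.**

*(a) Let $\mathcal D$ be uniform on $\{\pm1\}^d$, let $1\le k\le r$, and let $0\le\epsilon\le d^{-3k}$. A $k$-round algorithm with accuracy $\epsilon$ needs budget at least $c(N+dN^{1/k}/k)$.*

*(b) Under Assumption 2.1, for every $k\ge1$, Peeling recovers $\Theta$ exactly with $k$ rounds and budget $\tilde O(kr(N+dN^{1/k}))$.*

*(c) Under Assumptions 2.1 and 2.2, accuracy $\epsilon\in(0,1/2)$ is attainable with $8\lceil9\log_d(1/\epsilon)\rceil$ rounds and budget $\tilde O(r^3(N+d))$.*

**Corollary 5.5.** *Let $N=d$ be large, $r=\lceil\log d\rceil$, $\epsilon\in[0,1/8]$, and let $\mathcal D$ be uniform on $\{\pm1\}^d$. Fix a sufficiently large constant $a$. The least number of rounds that gives accuracy $\epsilon$ with budget $d\log^ad$ is*

$$\Theta\Big(\min\Big\{1+\frac{\log(1/\epsilon)}{\log d},\ \frac{\log d}{\log\log d}\Big\}\Big).$$

*For $\epsilon=1/8$ it is exactly four.*

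*Proof.* For the upper bound, use Theorem 5.4(c) when the first term is smaller. Otherwise use Theorem 5.4(b) with $k=\lceil\log d/\log\log d\rceil$. Conversely, suppose that $k\le\min\{r,\frac13\log_d(1/\epsilon)\}$ rounds suffice. Theorem 5.4(a) gives $d^{1/k}\le C\log^{a+1}d$, so $k=\Omega(\log d/\log\log d)$. The last claim follows from Theorems 5.1(a) and 5.2(a). ∎

## 6 Hiding a User for Three Rounds

In this section $\mathbb Exx^\top=I$ and $\|x\|=\sqrt d$. A *sample of* $v$ is a pair $(x,\langle x,v\rangle)$.

### 6.1 Two Facts About Gaussian Rewards

**Lemma 6.1.** *Let $v,v'\sim\mathcal N(0,I/d)$, and observe $p$ samples of $v$ and $q$ samples of $v'$. The law of the observations when $v,v'$ are independent and their law when $v=v'$ are within $6\sqrt{pq/d}$ in total variation.*

*Proof.* By symmetry assume $p\le q$. Let $X,X'$ be the two design matrices, and let $P$ project onto the row space of $X'$. The triple $(X,X',X'v')$ has the same law in both cases and determines $Pv'$. Given this triple, the law of $Xv$ is

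$$\mathcal N(0,\Gamma_1),\quad\Gamma_1=XX^\top/d,\qquad\text{or}\qquad\mathcal N(XPv',\Gamma_2),\quad\Gamma_2=X(I-P)X^\top/d,$$

respectively. We compare both laws with $\mathcal N(0,I_p)$, using

$$\mathsf{TV}(\mathcal N(\mu,\Gamma),\mathcal N(0,I))\le\tfrac12\|\mu\|+2\|\Gamma-I\|_F.$$

This inequality is trivial if $\|\Gamma-I\|_F\ge1/2$. Otherwise, since $t-\log(1+t)\le t^2$ for $t\ge-1/2$, the KL divergence is at most $\frac12(\|\mu\|^2+\|\Gamma-I\|_F^2)$, and Pinsker's inequality applies.

By isotropy, $\mathbb E\|XPv'\|^2\le pq/d$, and each off-diagonal entry of $\Gamma_1$ or $\Gamma_2$ has second moment at most $1/d$. The diagonal entries of $\Gamma_1$ equal $1$. Those of $\Gamma_2$ equal $1-t_i$, where $t_i=\|Px_i\|^2/d\in[0,1]$ and $\mathbb Et_i^2\le\mathbb Et_i\le q/d$. Hence

$$\mathbb E\|\Gamma_1-I\|_F^2\le pq/d,\qquad\mathbb E\|\Gamma_2-I\|_F^2\le2pq/d.$$

The total distance is at most $(\frac12+2+2\sqrt2)\sqrt{pq/d}$. ∎

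**Lemma 6.2.** *Let $v\sim\mathcal N(0,I/d)$. Suppose that $g$, with $\|g\|\le1$, is computed from $m$ samples of $v$ and independent randomness. Then $\mathbb P(\langle g,v\rangle\ge1/4)\le16(m+1)/d$.*

*Proof.* Let $P$ project onto the span of the measurement vectors. Given the samples and $g$, the vector $(I-P)v$ has law $\mathcal N(0,(I-P)/d)$. So $\mathbb E\langle g,v\rangle^2\le\mathbb E\|Pv\|^2+1/d\le(m+1)/d$. Apply Markov's inequality. ∎

### 6.2 The Construction

Partition $[N]$ uniformly at random into groups $G_0,\dots,G_4$ of prescribed sizes $m_0,\dots,m_4$. Some groups may be empty, and $G_1=\{u^*\}$ is a single user. Let $v_0=0$, and let $v_1,\dots,v_4\sim\mathcal N(0,I/d)$ be independent. A query to a member of $G_\ell$ returns a sample of $v_\ell$.

Fix an algorithm with budget $T$. On inputs that violate a norm or reward constraint, extend it in any way that respects the budget and the number of rounds. Let $M_j(\ell)$ count the queries to $G_\ell$ in rounds $1,\dots,j$. Put

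$$B=100,\qquad\tau=B(T+N+d),\qquad D=\frac d{36B^2}.$$

The first list of queries is independent of the partition, so

$$\mathbb P\big(M_1(\ell)>\tau m_\ell/N\big)\le1/B.\tag3$$

The next lemma carries such bounds from one round to the next.

**Lemma 6.3.** *Let $\ell\ne\ell'$ index nonempty groups other than $G_0$, and let $p,q\ge0$ satisfy $pq\le D$. Then*

$$\mathbb P\Big(M_j(\ell)\le p,\ \ M_j(\ell')\le q,\ \ M_{j+1}(\ell)>\frac{\tau m_\ell}{m_{\ell'}}\Big)\le\frac2B.$$

*Proof.* Give each group an infinite stream of samples, and answer the $i$th query to that group with the $i$th entry of its stream. Consider a second, *merged* experiment in which $v_\ell=v_{\ell'}$.

Use the same partition, seed and other streams in both experiments. By Lemma 6.1, we can couple the first $\lfloor p\rfloor$ entries of stream $\ell$ and the first $\lfloor q\rfloor$ entries of stream $\ell'$ so that they agree across the experiments, except with probability $6\sqrt{D/d}=1/B$. We choose this coupling independently of the shared variables.

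Suppose these entries agree, and that $M_j(\ell)\le p$ and $M_j(\ell')\le q$ in the original experiment. Then the two runs coincide through round $j$. They submit the same list in round $j+1$, so they have the same value of $M_{j+1}(\ell)$.

In the merged experiment, condition on the vectors, the other groups and the union $G_\ell\cup G_{\ell'}$. This fixes the reward matrix, so the transcript is independent of how the union is split. Therefore $\mathbb EM_{j+1}(\ell)\le Tm_\ell/(m_\ell+m_{\ell'})$. By Markov's inequality, the threshold is exceeded there with probability at most $1/B$. ∎

**Proposition 6.4.** *Suppose that $T\le c(N+d)$, or that $k\le3$ and $T\le c(N+d+F_k)$. There are group sizes such that every $k$-round algorithm with budget $T$, which outputs vectors $g_u$ in the unit ball, satisfies $\mathbb P(\langle g_{u^*},v_1\rangle\ge1/4)\le1/5$.*

*Proof.* It suffices to show that

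$$\mathbb P(M_k(1)>D)\le1/10.\tag4$$

Indeed, stop the algorithm and output zero if it asks for more than $D$ samples of $u^*$. Everything outside stream 1 is independent of $v_1$ and of that stream. So Lemma 6.2 applies to the stopped algorithm, and $16(D+1)/d\le1/10$.

If $T\le D$, then (4) is trivial. If $T\le N/B$, use only $G_0$ and $G_1$. The run agrees with the run on the zero matrix until $u^*$ is first queried, so $u^*$ is queried with probability at most $T/N\le1/B$.

In the remaining case $N+d\le CT$. If $c$ is small, the hypothesis then forces $k\le3$ and $\tau\le CcF_k$. We may therefore assume

$$\tau\le ND\ \ (k=1),\qquad\tau^3\le\tfrac12N^2D^2\ \ (k=2),\qquad\tau^8\le\tfrac1{16}N^4D^5\ \ (k=3).\tag5$$

Since $\tau\ge D\ge1$, the third inequality implies the second. Put $n_0=N^2D/\tau^2$. As $\tau^2\ge4B^2Nd$, we have $n_0\le N/6$. Each of $m_2,m_3,m_4$ below is at most $n_0$, so the groups fit inside $[N]$.

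*One round.* Use only $G_0$ and $G_1$. Then (3) and (5) give (4).

*Two rounds.* Add a group of size $m_2=\lceil\tau/D\rceil$. By (5), $m_2\le2\tau/D\le n_0$. The bounds in (3) for groups 1 and 2 have product $\tau^2m_2/N^2\le D$. Lemma 6.3 gives $M_2(1)\le\tau/m_2\le D$, with total failure probability at most $4/B$.

*Three rounds.* Keep $m_2$, and add groups of sizes

$$m_3=\lfloor n_0\rfloor\ge1,\qquad m_4=\lfloor n_0/m_2\rfloor\ge1.$$

The bounds in (3) have product $\tau^2m_3/N^2\le D$ for the pair $(1,3)$, and product $\tau^2m_2m_4/N^2\le D$ for the pair $(2,4)$. Applying Lemma 6.3 to both pairs gives

$$M_2(1)\le\frac\tau{m_3},\qquad M_2(2)\le\frac{\tau m_2}{m_4}.$$

The product of these two bounds is

$$\frac{\tau^2m_2}{m_3m_4}\le\frac{4\tau^2m_2^2}{n_0^2}\le\frac{16\tau^8}{N^4D^4}\le D.$$

A third application of Lemma 6.3, to the pair $(1,2)$ with $j=2$, gives $M_3(1)\le\tau/m_2\le D$. We used (3) four times and the lemma three times, so the failure probability is at most $10/B=1/10$. ∎

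### 6.3 Proof of Theorem 5.1

**(a)** Set $\theta_u=v_\ell/2$ for $u\in G_\ell$. The rank is at most four. With probability at least $0.99$, all of $\|v_1\|,\dots,\|v_4\|$ lie in $[3/4,2]$, and the instance is then admissible.

If the algorithm succeeds on such an instance, $\hat v=2\hat\theta_{u^*}$ is within $1/4$ of $v_1$. Hence $g=\hat v/\|\hat v\|$ satisfies

$$\langle g,v_1\rangle\ge\|\hat v\|-\tfrac14\ge\tfrac14.\tag6$$

This has probability at least $0.66$, which contradicts Proposition 6.4 if the budget is below the stated bound.

**(b)** Use the construction in dimension $d-1$. The initial state $x\in\{\pm1\}^{d-1}$ has a four-wise independent law supported on $O(d^2)$ points. Such laws exist by Alon et al. (1986). For actions $a\in\{\pm1\}$, $\lambda=1/(8\sqrt{\log d})$ and $u\in G_\ell$, set

$$\psi(x,a)=\frac{(1,ax)}{\sqrt d},\qquad\theta_u=(\tfrac12,\lambda v_\ell),\qquad R_u(x,a)=\tfrac12+\lambda a\langle x,v_\ell\rangle.$$

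The rank is at most five. Under the uniform policy, $(1,ax)=a\cdot(a,x)$, and $(a,x)$ is four-wise independent. So both assumptions hold.

For $\ell\ge1$, each $\langle x,v_\ell\rangle$ is standard normal, and exceeds $4\sqrt{\log d}$ in absolute value with probability at most $2d^{-8}$. Thus with probability at least $0.99$, all rewards lie in $[0,1]$ and the four norms lie in $[3/4,2]$. One sample of $v_\ell$ simulates a trajectory under any policy, so Proposition 6.4 applies.

For a policy $\pi$, let $g^\pi=\mathbb E_\pi[ax]$. For every unit $w$ we have $\langle g^\pi,w\rangle\le\mathbb E|\langle x,w\rangle|\le1$, so $\|g^\pi\|\le1$. The value of $\pi$ for $u^*$ is $\frac12+\lambda\langle g^\pi,v_1\rangle$. The optimal value is

$$\tfrac12+\lambda\,\mathbb E_x|\langle x,v_1\rangle|\ge\tfrac12+\lambda\|v_1\|/\sqrt3.$$

A $(\lambda/8)$-optimal policy therefore has $\langle g^\pi,v_1\rangle\ge\frac{\sqrt3}4-\frac18>\frac14$. We conclude as in (a). ∎

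**Remark 6.5.** In this MDP, changing $\theta_u$ by $\epsilon$ changes the value of any policy by at most $\sqrt2\epsilon$. So at constant rank and $\epsilon=1/(64\sqrt{\log d})$, Theorem 5.2(a) matches part (b) up to logarithmic factors.

## 7 Hiding a User at Separated Scales

We now prove Theorem 5.4(a). At high accuracy, a group can differ from the group around it by a very small perturbation. It then stays hidden until the surrounding group has received order $d$ samples.

The bound $cN$ follows from the rank one instance in Section 6. For the other term, put $f=\lfloor N^{1/k}\rfloor$, $\rho=d^{-3}$ and $m=\lfloor c_0d\rfloor$, where $c_0$ is a small constant. Draw a uniformly random chain

$$[N]\supseteq E_1\supseteq\dots\supseteq E_k=\{u^*\},\qquad|E_j|=f^{k-j},$$

and independent vectors $v_1,\dots,v_k\sim\mathcal N(0,I/d)$. Set

$$\theta_u=\frac14\sum_{j:\,u\in E_j}\rho^{j-1}v_j.$$

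The rank is at most $k$. With probability $1-ke^{-cd}$, every $\|v_j\|$ lies in $[3/4,2]$, and then $\|\theta_u\|\le1$. Let $M_j$ count the queries to $E_j$ in the first $j$ rounds. By Markov's inequality, $\mathbb P(M_1>m)\le T/(fm)$.

**Lemma 7.1.** *For $1\le j<k$, $\ \mathbb P(M_j\le m<M_{j+1})\le T/(fm)+5/d^2$.*

*Proof.* Compare with the *truncated* matrix, in which $v_{j+1},\dots,v_k$ are replaced by zero. For that matrix, $E_{j+1}$ is a uniform subset of $E_j$ that is independent of the transcript given $E_j$. So the event has probability at most $T/(fm)$.

Use one stream of measurement vectors for queries to $E_j$ and another for all other queries. Condition on both streams, the chain, the seed, and all $v_l$ with $l\ne j$. Let the rows of $X$ be the first $m$ vectors of the first stream, and let $\Gamma=XX^\top/d$.

By Theorem 4.6.1 of Vershynin (2018), the least singular value of $X$ is at least $\sqrt d-C(\sqrt m+t)$ with probability $1-2e^{-t^2}$. So, except with probability $1/d^2$, we have $\Gamma\succeq I/4$ and $\|v_l\|\le2$ for all $l\ne j$. Assume this.

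Answers outside $E_j$ are determined by the conditioning and the queried user, in the same way for both matrices. If the $i$th query to $E_j$ goes to user $u_i$, its answer is

$$\frac14\sum_{l<j}\rho^{l-1}\langle x_i,v_l\rangle+\frac14\rho^{j-1}Y_i,\qquad Y=Xv_j+h\in\mathbb R^m.$$

For the truncated matrix, $h=0$. For the original matrix,

$$h_i=\sum_{l>j:\,u_i\in E_l}\rho^{l-j}\langle x_i,v_l\rangle,\qquad|h_i|\le4\rho\sqrt d,$$

with $h_i=0$ if there is no $i$th query. Each $h_i$ is a function of $Y_1,\dots,Y_{i-1}$. The event in the lemma is the same function of $Y$ for both matrices.

Write $\Gamma=LL^\top$ with $L$ lower triangular. Then $L^{-1}Y$ is a standard Gaussian vector plus $L^{-1}h$. Each coordinate of $L^{-1}h$ is determined by the earlier coordinates of $L^{-1}Y$. By the chain rule, the KL divergence between the two laws of $Y$ is

$$\tfrac12\mathbb E\|L^{-1}h\|^2\le32\rho^2d^2.$$

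Pinsker's inequality bounds their total variation distance by $4\rho d=4/d^2$. ∎

Suppose $T\le fm/(20k)$. Summing over $j$ and using $k\le d$ gives $\mathbb P(M_k>m)\le1/10$.

After the run, reveal the chain and $v_1,\dots,v_{k-1}$. Given these, samples of $u^*$ are equivalent to samples of $v_k$, and no other row depends on $v_k$. An $\epsilon$-accurate estimate of $\theta_{u^*}$ yields an estimate of $v_k$ with error at most $4\rho^{1-k}\epsilon\le1/4$. By (6), we obtain a unit vector $g$ with $\langle g,v_k\rangle\ge1/4$ with probability at least $0.66$.

Stopping the algorithm after $m$ samples of $u^*$ and applying Lemma 6.2 bounds this probability by $1/10+16(m+1)/d\le1/5$. This is a contradiction. Since $f\ge N^{1/k}/2$, Theorem 5.4(a) follows. ∎

## 8 Discussion

The $\log N$ rounds of Nagaraj et al. (2023) are nearly necessary for the exact recovery that they prove. At fixed accuracy they can be reduced to four, and no further without a polynomial loss in samples.

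Our bounds concern the cost of learning rewards. The end-to-end bound of Nagaraj et al. (2023) also contains terms of order at least $d^2$ for learning transitions, so the trade-off is visible when the dynamics are known or cheap to learn. We have not optimized the powers of $r$ and $1/\epsilon$. We also do not know whether Assumption 2.2 can be removed from Theorems 5.2(a) and 5.4(c).

## A Analysis: Subroutines

Each estimate below fails with probability at most $\beta$, at a cost logarithmic in $1/\beta$. We take $\beta$ small enough for a union bound over all calls, and assume that no call fails. An algorithm aborts if it would exceed its stated budget.

**Lemma A.1.** *Under Assumption 2.1, Learn needs $O(d+\log(1/\beta))$ samples. Fit achieves (2) with $O(r\log(2/\beta))$ samples drawn independently of $V$.*

*Proof.* By (1), each measurement vector leaves any given proper subspace with probability at least $p_0$. A binomial tail bound shows that the vectors drawn by Learn span $\mathbb R^d$.

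For Fit, take a batch of $K=Cr$ samples with design matrix $X$. Consider the sets $\{x:|\langle x,w\rangle|\ge1/(2\kappa)\}$, for unit $w$ in the row space of $\Theta$. They form a class of VC dimension $O(r)$, and each has mass at least $p_0$. By the VC uniform convergence theorem, with probability $0.95$ each contains at least $p_0K/2$ sample points. Then $\|Xw\|\ge c\sqrt K\|w\|$ throughout the row space.

Let $\theta^V$ be the projection of $\theta_u$ onto $V$. By Markov's inequality, $\|X(\theta_u-\theta^V)\|\le C\sqrt K\Delta_u$ with probability $0.95$. On both events, the least squares solution $\hat\theta\in V$ satisfies

$$c\Delta_u\le c\|\hat\theta-\theta_u\|\le\|X(\hat\theta-\theta_u)\|/\sqrt K\le C\Delta_u.$$

Repeat on $O(\log(2/\beta))$ batches, so that a strict majority satisfy this. Let $\hat\Delta_u$ be the median normalized residual. Let $\hat\theta_u$ be the batch estimate at the center of the smallest ball that contains a strict majority of the estimates. Its error is at most three times the error bound for a good batch. ∎

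**Lemma A.2.** *Let $z,z'$ be independent averages of $K$ and $K'$ i.i.d. vectors, with means $\mu,\mu'$ and second moment matrices at most $CI$. Let $\|W\|\le C$. Suppose that*

$$K,K'\ge C'/\eta^2,\qquad KK'\ge C'd/\eta^2\tag7$$

*for a large enough $C'$. Then the median of $O(\log(2/\beta))$ independent copies of $z^\top Wz'$ is within $\eta/2$ of $\mu^\top W\mu'$.*

*Proof.* Write $z=\mu+e$ and $z'=\mu'+e'$. The error is $e^\top W\mu'+\mu^\top We'+e^\top We'$. The three terms have second moments $O(1/K)$, $O(1/K')$ and

$$\operatorname{tr}\big(W^\top\operatorname{Cov}(e)\,W\operatorname{Cov}(e')\big)=O\big(d/(KK')\big).$$

Apply Chebyshev's inequality and take the median. ∎

Under Assumption 2.2 the lemma applies to the vector $yx$. Its mean is $\Sigma\theta_u$, and $\mathbb Ey^2\langle x,w\rangle^2\le\kappa^4$ for unit $w$ by Cauchy–Schwarz.

For a set $A$ of users, define the norm

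$$\|b\|_A^2=b^\top\Big(\gamma^2I+\sum_{a\in A}b_ab_a^\top\Big)^{-1}b=\min\Big\{\|t\|^2+\|e\|^2:\ b=\sum_{a\in A}t_ab_a+\gamma e\Big\}.\tag8$$

**Lemma A.3.** *Suppose that the $b_u$ lie in an $r$-dimensional space, that $\|b_u\|\le\kappa^2$, and that the entries of $\hat G$ in use have error at most $\eta$. If $|A|\le s$ and $u\notin A$, then*

$$\tfrac34(1+\|b_u\|_A^2)\le\hat q(u\mid A)\le\tfrac54(1+\|b_u\|_A^2).\tag9$$

*Greedy returns a set with $|A|\le s$, and $\|b_u\|_A\le2$ for every scanned user.*

*Proof.* With the true Gram matrix $G$ in place of $\hat G$, the minimum defining $\hat q$ equals $1+\|b_u\|_A^2$. Since $I+\gamma^{-2}G\succeq I$ and $\gamma^{-2}\|\hat G-G\|\le\gamma^{-2}(s+1)\eta=1/4$, we get (9).

An added user has $1+\|b_u\|_A^2>2$. So each addition more than doubles $\det(I+\gamma^{-2}\sum_{a\in A}b_ab_a^\top)$. This determinant is at most $(1+|A|\kappa^4/(r\gamma^2))^r$. Hence $|A|$ never reaches $s$, if the constant in $s$ is large enough.

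A rejected user has $\|b_u\|_A^2\le3$ when scanned, and a member of $A$ has $\|b_u\|_A\le1$. These norms only decrease as $A$ grows. ∎

## B Analysis: Shortlisting

We prove Theorem 5.2(a). Say that $S$ *$L$-covers* $U$ if, for every $u\in U$,

$$b_u=\sum_{a\in S}t_ab_a+\gamma e\quad\text{for some }t,e\text{ with }\|t\|_1+\|e\|\le L.$$

If $S$ $L$-covers $U$, and $\tilde S$ $L'$-covers $S$ with $L'\ge1$, then $\tilde S$ $LL'$-covers $U$.

**Lemma B.1.** *In every call of $\mathsf{Short}$, the samples in Step 2 suffice to estimate the required Gram entries within $\eta$. This uses $\tilde O(d/\eta^2)$ additional samples in round 1.*

*Proof.* The entries are $G_{uw}=\theta_u^\top\Sigma\theta_w$. Since $\|x\|^2\le d$, the matrix Bernstein inequality shows that the additional samples give $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le c\eta$.

For $u\ne w$, use Lemma A.2 with the vectors $yx$ and $W=\hat\Sigma^{-1}$. The mean $\theta_u^\top\Sigma\hat\Sigma^{-1}\Sigma\theta_w$ is within $\eta/2$ of $G_{uw}$. For the diagonal, use a median of means of $y^2$, which has mean $G_{uu}$ and variance at most $\kappa^4$.

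It remains to check (7). The batch sizes are

$$K=\lceil C\eta^{-2}T_0/g_{j-1}(n)\rceil,\qquad K'=\lceil C\eta^{-2}T_0/g_{j-1}(n')\rceil\ge K.$$

Since $n\le Q$, we have $g_{j-1}(n)\le n\le T_0$. So $K\ge C\eta^{-2}$. We also have

$$g_{j-1}(n)\,g_{j-1}(n')\le Q.$$

For $j=1$ this is $nn'\le Q$. For $j\ge2$, either $g_{j-1}(n')=1$ and the product is at most $n\le Q$, or the product equals $(nn')^2/Q^j\le Q$. Hence $K'^2\ge KK'\ge C^2\eta^{-4}T_0^2/Q=C^2\eta^{-4}d$. ∎

**Lemma B.2.** *Let $\Lambda=Cs\log(N/\beta)$. For $j\le3$, the output of $\mathsf{Short}(j,n)$ is a subset of $U_n$ that $L_j$-covers $U_n$ and has size at most $3\Lambda g_j(n)$.*

*Proof.* Fix $j$, integers $n'\le n$, and a set $A\subseteq[N]$ with $|A|\le s$. Call $u$ *bad* if $\|b_u\|_A>2L_{j-1}$. If $U_n$ contains more than $\Lambda n/n'$ bad users, then $U_{n'}$ misses all of them with conditional probability at most $e^{-\Lambda}$. There are at most $3N^2(N+1)^s$ choices of $(j,n,n',A)$. So with probability $1-\beta$, the following holds for all of them:

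$$\text{if }U_{n'}\text{ has no bad user, then }U_n\text{ has at most }\Lambda n/n'\text{ bad users.}\tag{10}$$

We now use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, write $L=L_{j-1}$.

*Size.* By Lemma A.3, $\|b_a\|_A\le2$ for all $a\in S'$. Also $\|\gamma e\|_A\le\|e\|$. Since $S'$ $L$-covers $U_{n'}$, no user of $U_{n'}$ is bad. By (9), a returned user outside $A$ has $1+\|b_u\|_A^2>5.6L^2$ and is therefore bad. By (10), the output has size at most $s+\Lambda n/n'$. This is at most $3\Lambda g_j(n)$, because $n/n'\le2g_j(n)$.

*Covering.* By (9), a discarded member of $S$ has $\|b_u\|_A\le4L$. By (8) and Cauchy–Schwarz, it is $(4L\sqrt{s+1})$-covered by $A$. So the output $(4L\sqrt{s+1})$-covers $S$, and hence $L_j$-covers $U_n$. ∎

*Proof of Theorem 5.2(a).* At most seven calls have $j\ge1$. By Lemma B.2, each uses $\tilde O(\Lambda\eta^{-2}T_0)$ samples. The last round uses $\tilde O(rN+\Lambda d\,g_{k-1}(N))$ samples, and

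$$d\,g_{k-1}(N)=\max\{d,\ F_k^{k+1}/T_0^k\}\le T_0.$$

This gives the stated budget.

By Lemma B.2 and (1), every row is within $\kappa L_3\gamma$ of the span of the shortlisted rows. Here

$$L_3=(4\sqrt{s+1})^7\le Cr^{7/2}\gamma^{-1/8}.$$

With $\gamma=c\epsilon^2/r^4$ and $c$ small, (2) gives error at most $C_0\kappa L_3\gamma\le\epsilon$. ∎

## C Analysis: Peeling

**Lemma C.1.** *Let $\Lambda_0=Cr\log(N/\beta)$ and $n=\lceil\Lambda_0N^{1/\ell}\rceil$. After $\ell$ blocks, every user has an estimate that lies in the row space of $\Theta$ and has error at most $C_0^3\alpha$.*

*Proof.* By (2), a removed user has error at most $C_0^3\alpha$, and a user who remains has $\operatorname{dist}(\theta_u,V)>\alpha$.

At most $(N+1)^r$ subspaces are spanned by rows of $\Theta$. Fix one. If more than $\Lambda_0|U|/n$ users of $U$ are farther than $\alpha$ from it, then $R$ misses all of them with probability at most $e^{-\Lambda_0}$. The selected subspace $V$ has no such user in $R$. By a union bound, each block therefore shrinks $U$ by a factor of at least $N^{1/\ell}$.

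After $\ell-1$ blocks, $|U|\le N^{1/\ell}\le n$. The last block has $R=U$ and removes everyone. ∎

*Proof of Theorem 5.4(b).* Take $\ell=k$, $\alpha=0$ and $A=R$. Each block takes one round and uses $\tilde O(nd+rN)$ samples. ∎

*Proof of Theorem 5.2(b).* Take $\ell=2$ and $\alpha=\epsilon/C_0^3$. Let $\chi$ clip its argument to $[-4\kappa^3,4\kappa^3]$, and put $b_u=\mathbb E[\chi(\langle x,\theta_u\rangle)x]$. We claim that

$$c\|\theta_u-\theta_w\|\le\|b_u-b_w\|\le\kappa^2\|\theta_u-\theta_w\|.\tag{11}$$

The upper bound follows from Cauchy–Schwarz, since $\chi$ is 1-Lipschitz. For the lower bound, write

$$\langle b_u-b_w,\theta_u-\theta_w\rangle=\mathbb E\big[\big(\chi(\langle x,\theta_u\rangle)-\chi(\langle x,\theta_w\rangle)\big)\langle x,\theta_u-\theta_w\rangle\big].$$

The integrand is nonnegative. By Chebyshev's inequality, the probability that either argument is clipped is at most $1/(8\kappa^4)=p_0/2$. So by (1), the integrand is at least $\|\theta_u-\theta_w\|^2/(4\kappa^2)$ with probability at least $p_0/2$. This proves (11).

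Under Assumption 2.1, the vector $\chi(y)x$ has second moment matrix at most $16\kappa^8I$. Apply Lemma A.2 with $W=I$ and $\eta=c\alpha^2$, using two independent batches for diagonal entries. One round with $\tilde O(\sqrt d/\alpha^4)$ samples per member of $R$ then estimates every $\|b_u-b_w\|^2$ on $R$ within $4\eta$.

Scan $R$, and add a user to $A$ if its estimated squared distance to every current member exceeds $8\eta$. By (11), every row in $R$ is within $\alpha$ of a selected row, and the selected rows are $c\alpha$-separated. They lie in an $r$-dimensional unit ball, so $|A|\le(C/\alpha)^r$.

The two blocks take four rounds and use

$$\tilde O\big(r\sqrt{Nd}/\alpha^4+(C/\alpha)^rd+rN\big)$$

samples, which is within the stated budget. ∎

*Proof of Theorem 5.4(c).* If $d$ is bounded by a constant, Learn every user in one round. Otherwise take

$$\ell=4,\qquad b_u=\Sigma\theta_u,\qquad\gamma=d^{-1/8},\qquad\alpha=2\kappa^2\gamma.$$

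Then $\eta^{-2}=O(s^2\sqrt d)$, so $K=K'=\lceil Cs^2d^{3/4}\rceil$ satisfies (7). Estimate the Gram matrix on $R$ by Lemma A.2 with $W=I$, again using two independent batches on the diagonal. Let $A=\mathsf{Greedy}(R)$. By Lemma A.3, (8) and (1), we have $|A|\le s$, and every row in $R$ is within $\alpha$ of $V$.

The four blocks take eight rounds. They use $\tilde O(r^3N^{1/4}d^{3/4}+rd+rN)=\tilde O(r^3(N+d))$ samples and give error at most $C_0^3\alpha\le d^{-1/9}$.

The estimates lie in the row space of $\Theta$. So $d^{1/9}(\Theta-\hat\Theta)$ again has rank at most $r$ and rows of norm at most one. Its samples are obtained from samples of $\Theta$ by subtracting and rescaling. Repeating the procedure $\lceil9\log_d(1/\epsilon)\rceil$ times gives accuracy $\epsilon$. ∎
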